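\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\sxdeg}{sxdeg}
\DeclareMathOperator{\bs}{bs}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Disc}{\mathbb D}
\newcommand{\uX}{\underline X}
\newcommand{\uA}{\underline A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\bv}{\mathbf v}
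\newcommand{\be}{\mathbf e}
\newcommand{\by}{\mathbf y}
\newcommand{\bx}{\mathbf x}
\newcommand{\Id}{\mathbf I}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Block sizes in sparse noncommutative optimization]
{Block Sizes of Exact Semidefinite Programs for Sparse Noncommutative Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the noncommutative polydisc or polyball, the smallest eigenvalue of a
polynomial is the value of a single semidefinite program. We ask how small the
blocks of such a program can be for correlatively sparse objectives. Any finite
number of blocks and auxiliary variables is allowed, provided the constraints do
not depend on the objective.
For cubics on the chain of balls $X_k^2+X_{k+1}^2\preceq1$ in $n\ge4$ variables,
every exact program has a block of size at least $\lfloor n/2\rfloor$, and some
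cubic has no optimizer of smaller size. Both bounds are sharp up to a constant
factor.
On the polydisc, and without constraints, the running intersection property
yields exact certificates whose block size depends only on the degree and on the
maximal valence of the sparsity graph. Size $11$ suffices for quartics on the
same chain. In every even degree at least four, our block size is optimal up to
an absolute constant times the clique size. For unconstrained quartics on a star
with $\Delta\ge3$ leaves, the optimal size is $\Delta+3$ or $\Delta+4$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This article asks to what extent sparsity and exactness can coexist in
eigenvalue optimization of noncommutative (nc) polynomials. Exactness is the main
advantage of the free setting. A positive semidefinite nc polynomial is a
\emph{sum of hermitian squares} (SOHS) \cite{Hel02,McC01}, and certificates with
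optimal degree bounds exist on the nc ball and polydisc \cite{CKP12} and on all
domains given by a monic linear pencil \cite{HKM12}; see \cite{JKM26} for
operator coefficients. In these cases one semidefinite program (SDP) computes the
smallest eigenvalue. Its blocks, however, grow with the number $n$ of variables.

For commuting variables, the standard way to keep blocks small is
\emph{correlative sparsity} \cite{WKKM06,Las06}. The variables are grouped into
small overlapping cliques with the \emph{running intersection property} (RIP),
and each clique receives its own moment matrix. Exactness may be lost on the way:
Nie, Qu, Tang and Zhang \cite{NQTZ24} give a problem on which the dense hierarchy
is tight and the sparse one is not. A separate line of work, started by Fawzi
\cite{Faw19} and developed by Averkov \cite{Ave19}, Saunderson \cite{Sau20} and
Scheiderer \cite{Sch21}, bounds the block size of \emph{every} semidefinite
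description of a given convex set. In particular, Averkov determined the optimal
block size for dense cones of sums of squares.

Klep, Magron and Povh \cite{KMP22} brought correlative sparsity to nc
optimization, and observed that their relaxations do not inherit the exactness of
the dense ones. They found a sparse quartic SOHS that is not a sum of squares
supported on the cliques \cite[Lemma~5.2]{KMP22}. They also gave a numerical
example of a cubic on two overlapping balls for which the second sparse
relaxation has a gap, while the third appears to be exact
\cite[Example~5.10]{KMP22}. These examples concern one particular form of
certificate. They leave open whether other monomials, fixed multipliers or
auxiliary variables could restore exactness with blocks of bounded size.

The known reduction techniques do not settle this. Newton chips \cite{KP10} and
chip spaces \cite{HKN14} preserve exactness, but retain a Gram matrix indexed by
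words from all cliques. The term sparsity hierarchy of Wang and Magron
\cite{WM21} reaches the unconstrained optimum when connected components are
completed, and for quadratic objectives; with small chordal extensions it can
stop short of it \cite[\S3.1]{WM21}. We know of no earlier lower bound for sparse
nc optimization that applies to arbitrary semidefinite formulations.

\medskip
\paragraph{\textbf{Contributions}}
We call an SDP \emph{exact} if its constraints are independent of the objective
and it returns the smallest eigenvalue of every sparse objective up to a given
degree (Definition~\ref{def:exact}). Our main result, proved in
Section~\ref{sec:ball}, is that on the polyball of \cite{KMP22} no exact SDP has
blocks of bounded size, already for cubics on a chain
(Theorem~\ref{th:ball}). The size of optimizers is unbounded as well.
In Section~\ref{sec:disc} we show that the polydisc and the unconstrained problem
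behave differently. Under RIP they admit an exact sparse Positivstellensatz once
each square may use words from neighboring cliques (Theorem~\ref{th:disc}).
For the cliques $\{k,k+1\}$ and $n\ge4$, the worst-case sizes compare as follows.
\begin{center}
\smallskip
\begin{tabular}{l|c|c}
\hline
 & optimal block size & smallest optimizer\\
\hline
polydisc, degree $\le4$ & at most $11$ & at most $11$\\
polyball, degree $\le3$ & from $\lfloor n/2\rfloor$ to $3n+3$
 & from $\lfloor n/2\rfloor$ to $n+1$\\
\hline
\end{tabular}
\smallskip
\end{center}
In general the blocks of Section~\ref{sec:disc} have size at most
$2\omega\kappa$. Here $\omega$ is the clique size and, for objectives of degree
$2d$, $\kappa$ counts the words of length less than $d$ in the cliques through
one variable. In Section~\ref{sec:valence} we prove the lower bound $\kappa/100$
for all $d\ge2$, all patterns, and all domains containing a neighborhood of $0$
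(Theorem~\ref{th:valence}). For quartics we also show that the factor $\omega$
cannot be removed, and we determine the optimal size for unconstrained stars up
to an additive error of one.

Each lower bound on block size ends with an appeal to Averkov's theorem on
univariate polynomials. The work lies in finding a univariate cone of large
degree inside a sparse nc cone of small degree. No result of \cite{KMP22} is used
in the proofs.

\section{Notation and Definitions}\label{sec:prelim}

\subsection{Noncommutative polynomials}
Let $\R\la\uX\ra$ be the free algebra on the letters $X_1,\dots,X_n$, with the
involution $\star$ that reverses words. The empty word is $1$, and $|u|$ is the
length of a word $u$. For a set $S$ of symmetric polynomials, $D_S$ consists of
the tuples $\uA=(A_1,\dots,A_n)$ of real symmetric matrices, of any common size,
with $s(\uA)\succeq0$ for all $s\in S$. We say that $D_S$ \emph{contains a
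neighborhood of $0$} if, for some $\varepsilon>0$, it contains all tuples with
$\max_i\|A_i\|\le\varepsilon$.

A \emph{pair of size $r$} is a tuple $\uA$ of symmetric $r\times r$ matrices
together with a vector $\bv\in\R^r$. It defines the functional
$L_{\uA,\bv}(f):=\la f(\uA)\bv,\bv\ra$. For symmetric $f$ we put
\[
\lambda_{\min}(f,S):=\inf\{L_{\uA,\bv}(f):\uA\in D_S,\ \|\bv\|=1\},
\]
and call a pair attaining the infimum an \emph{optimizer}. A functional $L$
defined on symmetric polynomials is extended by $L(g):=\frac12L(g+g^\star)$.

\subsection{Sparsity patterns}
A \emph{pattern} is a family of nonempty sets $I_1,\dots,I_p$, called
\emph{cliques}, with union $\{1,\dots,n\}$. Its \emph{sparsity graph} $G$ joins
two distinct indices if they share a clique. We write $\omega:=\max_k|I_k|$ and
let $\Delta$ be the maximal valence of $G$, so that $\omega\le\Delta+1$.
The pattern satisfies \emph{RIP} if for every $k\ge2$ there is $l<k$ with
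$I_k\cap(I_1\cup\dots\cup I_{k-1})\subseteq I_l$. Joining each $k$ to one such $l$
gives a tree $T$ in which all the sets $T_i:=\{k:i\in I_k\}$ are connected.
We assume RIP only where we say so.

A word or polynomial is \emph{local} if all its letters are indexed by one
clique. Let $\cW_d$ be the set of local words of length at most $d$; it is closed
under taking subwords. The \emph{sparse objectives} of degree at most $D$ form the
space $V_D$ of symmetric elements of $\spn\cW_D$. We consider the cones
\begin{align*}
\cP_D(S)&:=\{f\in V_D: f(\uA)\succeq0\text{ for all }\uA\in D_S\},\\
\cC_D(S)&:=\{L_{\uA,\bv}|_{V_D}:\uA\in D_S,\ \bv\text{ arbitrary}\}.
\end{align*}
Direct sums show that $\cC_D(S)$ is convex, and $\cP_D(S)$ is its dual cone.
The constraint sets of interest are
\[
\Ball:=\Big\{1-\sum_{i\in I_k}X_i^2:k=1,\dots,p\Big\},\qquad
\Disc_J:=\{1-X_i^2:i\in J\},
\]
where $J\subseteq\{1,\dots,n\}$. The first defines the \emph{polyball}. The second
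defines the \emph{polydisc} for $J=\{1,\dots,n\}$, and the unconstrained problem
for $J=\emptyset$.

\subsection{Exact programs and their block size}
The \emph{semidefinite extension degree} $\sxdeg K$ of a convex set $K$ is the
least $b\ge1$ such that $K$ is an affine image of the solution set of finitely
many linear matrix inequalities of size at most $b$ \cite{Ave19,Sch21}.

\begin{definition}\label{def:exact}
An \emph{exact SDP} for degree $D$ on $D_S$ with \emph{blocks of size at most $b$}
is a convex set $K\subseteq V_D^*$ with $\sxdeg K\le b$ such that
\[
\lambda_{\min}(f,S)=\inf\{L(f):L\in K\}\qquad\text{for all }f\in V_D .
\]
The least such $b$ is denoted by $\bs_D(S)$.
\end{definition}

Let $K^*$ denote the cone of linear forms that are nonnegative on $K$. We use the
following two results throughout.

\begin{theorem}[{\cite[Lemma~1.4, Proposition~1.7, Corollary~1.9]{Sch21}}]
\label{th:sch}
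The extension degree does not increase under affine images, affine preimages, or
intersections with affine subspaces. Moreover, $\sxdeg K^*\le\sxdeg K$ for every
convex set $K$, with equality if $K$ is a closed cone.
\end{theorem}

\begin{theorem}[{\cite[Corollary~3 of the arXiv version]{Ave19}}]\label{th:ave}
Let $C$ be a convex cone of real univariate polynomials of degree at most $2N$.
Suppose that $C$ contains all squares of degree at most $2N$, and that its
elements are nonnegative on a fixed nonempty open interval. Then
$\sxdeg C\ge N+1$.
\end{theorem}

Averkov assumes that $C$ is closed. The general case follows by applying his
result to the closure $C^{**}$ and using Theorem~\ref{th:sch}.

If $K$ is an exact SDP, then $K^*=\cP_D(S)$. Conversely,
$\{L\in\cP_D(S)^*:L(1)=1\}$ has the exactness property of
Definition~\ref{def:exact}. Hence
\begin{equation}\label{eq:bs}
\bs_D(S)=\sxdeg\cP_D(S)=\sxdeg\cP_D(S)^* .
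\end{equation}
This number is nondecreasing in $D$, since $\cP_D(S)$ is a linear section of
$\cP_{D+1}(S)$.

\section{Lower Bounds on the Noncommutative Polyball}\label{sec:ball}

This section is devoted to the main result.

\begin{theorem}\label{th:ball}
Suppose that the sparsity graph contains an induced path on $2m$ vertices, with
$m\ge2$. Then:
\begin{enumerate}[\rm(i)]
\item $\bs_D(\Ball)\ge m$ for all $D\ge3$;
\item there is $f\in V_3$ all of whose optimizers on the polyball have size at
least $m$.
\end{enumerate}
\end{theorem}

Cubic moments of a single matrix can confine its spectral measure to two points.
We shall see that a tight ball constraint hands such information on to the next
variable, and that one new atom can be created at each step. Working inwards from
both ends of the path, we thus prescribe $m$ atoms for each of the two middle
variables. The middle constraint then becomes a polynomial inequality of degree
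$2m-2$.

\subsection{A dense formulation}
We first record an upper bound, which also shows that $\cC_D(\Ball)$ is closed.
It is the usual compression argument behind the convex Positivstellensatz
\cite{HKM12,HKN14}.

\begin{proposition}\label{prop:dense}
Let $d=\lfloor D/2\rfloor$. Every element of $\cC_D(\Ball)$ comes from a pair of
size at most $|\cW_d|$ with $\uA\in D_\Ball$. The cone $\cC_D(\Ball)$ is closed,
every $f\in V_D$ has an optimizer of size at most $|\cW_d|$, and
$\bs_D(\Ball)\le(\omega+1)|\cW_d|$.
\end{proposition}

\begin{proof}
Consider symmetric matrices $\Gamma,Z_1,\dots,Z_n$ indexed by $\cW_d$, subject to
two conditions. First, column $u$ of $Z_i$ equals column $X_iu$ of $\Gamma$
whenever $X_iu\in\cW_d$. Second, for each clique $\{i_1,\dots,i_s\}$,
\begin{equation}\label{eq:arrow}
\begin{bmatrix}
\Gamma&Z_{i_1}&\cdots&Z_{i_s}\\
Z_{i_1}&\Gamma&&\\
\vdots&&\ddots&\\
Z_{i_s}&&&\Gamma
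\end{bmatrix}\succeq0 .
\end{equation}
Fix a factorization $w=u^\star X_iu'$ with $u,u'\in\cW_d$ for each nonempty
$w\in\cW_D$. The rules $1\mapsto\Gamma(1,1)$ and $w\mapsto Z_i(u,u')$ define a
functional $L$ on $V_D$. A pair with $\uA\in D_\Ball$ gives the solution
\[
\Gamma(u,u')=\la u(\uA)\bv,u'(\uA)\bv\ra,\qquad
Z_i(u,u')=\la u(\uA)\bv,A_iu'(\uA)\bv\ra ,
\]
for which $L=L_{\uA,\bv}$.

Conversely, take a solution with $\Gamma\neq0$ (otherwise $L=0$), and write
$\Gamma=R^TR$ with $R$ of full row rank. By \eqref{eq:arrow},
$\ker\Gamma\subseteq\ker Z_i$, so $Z_i=R^TA_iR$ with $A_i$ symmetric. As $R$ is
surjective, a Schur complement in \eqref{eq:arrow} gives $\uA\in D_\Ball$. Let
$\bv$ be the column of $R$ indexed by the empty word. By the first condition and
induction on $|u|$, column $u$ of $R$ is $u(\uA)\bv$. Hence $L=L_{\uA,\bv}$.

Padding with zeros, we see that $\{L\in\cC_D(\Ball):L(1)=1\}$ is a continuous
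image of the compact set of feasible pairs of size $|\cW_d|$ with $\|\bv\|=1$. It
is therefore a compact base of the cone, and all assertions follow.
\end{proof}

\subsection{Cubic moments that determine many atoms}
The \emph{spectral measure} of a symmetric matrix $A$ at $\bv$ is
$\sum_x\|\bv_x\|^2\delta_x$, where $\bv_x$ is the projection of $\bv$ onto
$\ker(A-x\Id)$. We use two classical facts \cite[\S V.1]{Bha97}: if
$0\preceq P\preceq Q$, then $P^{1/2}\preceq Q^{1/2}$, and if moreover $P\succ0$,
then $Q^{-1}\preceq P^{-1}$.

\begin{lemma}\label{lem:two}
Let $\beta\in[0,1)$. If a positive measure $\rho$ on $[-1,1]$ has the same moments
of degree at most $3$ as a signed measure $\rho'$ on $\{\beta,1\}$, then
$\rho=\rho'$.
\end{lemma}

\begin{proof}
Since $\int(1-x)(x-\beta)^2\,d\rho=0$, the measure $\rho$ lives on $\{\beta,1\}$.
The moments of degree $0$ and $1$ determine the two masses.
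\end{proof}

\begin{lemma}\label{lem:sqrt}
Let $A,R$ be symmetric matrices with $R\succeq0$ and $A^2\preceq R^2$. Then
$A\preceq R$, and $\ker(R-A)$ is invariant under $R$.
\end{lemma}

\begin{proof}
We have $A\preceq(A^2)^{1/2}\preceq R$. If $R\bx=A\bx$, then
$\la(R^2-A^2)\bx,\bx\ra=0$, hence $R^2\bx=A^2\bx$. Thus
$R(R\bx)=A(A\bx)=A(R\bx)$.
\end{proof}

Let $\varphi(x):=\sqrt{1-x^2}$, an involution of $[0,1]$, and let $\varphi^l$ be
its $l$th iterate. Given $\alpha_1=0$ and $\alpha_2,\dots,\alpha_m\in(0,1)$,
define \emph{trajectories} $z^1,\dots,z^m\in[0,1]^m$ by
\begin{equation}\label{eq:traj}
z^j_k:=\begin{cases}
\varphi^{\,j-1-k}(0)&\text{if }k<j,\\
\varphi^{\,m-k}(\alpha_j)&\text{if }k\ge j.
\end{cases}
\end{equation}
They have the following properties, where $1\le k<m$:
\begin{enumerate}[(T1)]
\item $z^j_1\in\{0,1\}$ and $z^j_m=\alpha_j$;
\item $z^j_{k+1}=\varphi(z^j_k)$ if $j\ne k+1$;
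\item $z^{k+1}_k=0$ and $z^{k+1}_{k+1}\in(0,1)$.
\end{enumerate}
In particular, $(z^j_k)^2+(z^j_{k+1})^2\le1$.

\begin{lemma}\label{lem:rigid}
Let $m\ge2$, let $A_1,\dots,A_m$ be symmetric matrices with
$A_k^2+A_{k+1}^2\preceq\Id$ for $k<m$, and let $L=L_{\uA,\bv}$. Suppose that
$\mu\in\R^m$ satisfies
\begin{equation}\label{eq:match}
\begin{aligned}
L(X_k^e)&=\sum_j\mu_j(z^j_k)^e &&(1\le k\le m,\ 0\le e\le3),\\
L(X_kX_{k+1}X_k)&=\sum_j\mu_j(z^j_k)^2z^j_{k+1} &&(1\le k<m).
\end{aligned}
\end{equation}
Then the spectral measure of $A_m$ at $\bv$ is $\sum_j\mu_j\delta_{\alpha_j}$.
\end{lemma}

\begin{proof}
We show by induction that the spectral measure $\sigma_k$ of $A_k$ at $\bv$ equals
$\sum_j\mu_j\delta_{z^j_k}$. For $k=1$ this follows from (T1) and
Lemma~\ref{lem:two} with $\beta=0$.

Assume the claim for some $k<m$. Then $\bv=\sum_{x\in[0,1]}\bv_x$ with
$A_k\bv_x=x\bv_x$. Put $R:=(\Id-A_k^2)^{1/2}$ and $\bx:=A_k\bv=\sum_xx\bv_x$.
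By (T2), (T3) and \eqref{eq:match},
\[
\la R\bx,\bx\ra=\sum_j\mu_j(z^j_k)^2\varphi(z^j_k)
=\sum_j\mu_j(z^j_k)^2z^j_{k+1}=\la A_{k+1}\bx,\bx\ra .
\]
Since $A_{k+1}^2\preceq R^2$, Lemma~\ref{lem:sqrt} shows that $\bx$ lies in the
$R$-invariant subspace $\ker(R-A_{k+1})$. We have $R\bv_x=\varphi(x)\bv_x$, and
$\varphi$ is injective on $[0,1]$. So each component $x\bv_x$ of $\bx$ lies in
this subspace, that is,
\[
A_{k+1}\bv_x=\varphi(x)\bv_x\qquad\text{for all }x\neq0 .
\]
The vector $\bv_0$ is orthogonal to these eigenvectors. If $\rho$ is the spectral
measure of $A_{k+1}$ at $\bv_0$, we therefore get
\[
\sigma_{k+1}=\rho+\sum_{x\ne0}\|\bv_x\|^2\delta_{\varphi(x)}
=\rho+\sum_{j:\,z^j_k\ne0}\mu_j\delta_{z^j_{k+1}} .
\]
By \eqref{eq:match}, $\rho$ has the same moments of degree at most $3$ as
$\rho':=\sum_{j:\,z^j_k=0}\mu_j\delta_{z^j_{k+1}}$. By (T2) and (T3), $\rho'$ is
supported on $\{z^{k+1}_{k+1},1\}$. Lemma~\ref{lem:two} gives $\rho=\rho'$, which
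completes the induction.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{th:ball}]
Relabel the variables so that the induced path is $1,2,\dots,2m$. Each clique
meets it in at most one vertex or in two consecutive vertices, and any two
consecutive vertices share a clique. Hence every $\uA\in D_\Ball$ satisfies
\begin{equation}\label{eq:chain}
A_k^2+A_{k+1}^2\preceq\Id\qquad(1\le k<2m),
\end{equation}
and every solution of \eqref{eq:chain} extends by zero matrices to a point of
$D_\Ball$.

\smallskip\noindent\emph{Step 1: the atoms.}
Fix $0=a_1<a_2<\dots<a_m<1$ and put
\[
H:=\diag(a_1,\dots,a_m),\qquad \by:=c\,(1,\dots,1)^T,\qquad H':=H+\by\by^T,
\]
where $c>0$ is given by $c^2\sum_j(1-a_j)^{-1}=1$. The characteristic polynomials
$\chi$ of $H$ and $\psi$ of $H'$ satisfy
\begin{equation}\label{eq:secular}
\frac{\psi(t)}{\chi(t)}=1-\by^T(t\Id-H)^{-1}\by=1-\sum_j\frac{c^2}{t-a_j}.
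\end{equation}
This function vanishes at $t=1$ and once in each interval $(a_j,a_{j+1})$. So $H'$
has eigenvalues $1=b_1>b_2>\dots>b_m>0$, with orthonormal eigenvectors
$\bx_1,\dots,\bx_m$. Let $z^j$ be the trajectories \eqref{eq:traj} for
$\alpha_j=\sqrt{a_j}$, and $\tilde z^j$ those for $\alpha_j=\sqrt{1-b_j}$.

Let $K$ be the set of $(\mu,\nu)\in\R^m\times\R^m$ for which some
$L\in\cC_3(\Ball)$ satisfies two copies of \eqref{eq:match}: one for the variables
$X_1,\dots,X_m$ with the data $z^j,\mu$, and one for the variables
$X_{2m},X_{2m-1},\dots,X_{m+1}$, in this order, with the data $\tilde z^j,\nu$.
These are linear equations in $(L,\mu,\nu)$. Thus $K$ is a convex cone, and
Theorem~\ref{th:sch}, Proposition~\ref{prop:dense} and \eqref{eq:bs} give
\[
\sxdeg K\le\sxdeg\cC_3(\Ball)=\bs_3(\Ball).
\]

\smallskip\noindent\emph{Step 2: a nonnegative polynomial.}
For a pair with $\uA\in D_\Ball$ and for $t>1$ define
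\[
F_{\uA,\bv}(t):=\big\la\big(t\Id-(\Id-A_{m+1}^2)\big)^{-1}\bv,\bv\big\ra
-\big\la(t\Id-A_m^2)^{-1}\bv,\bv\big\ra .
\]
Since $A_m^2\preceq\Id-A_{m+1}^2\preceq\Id$, we have $F_{\uA,\bv}(t)\ge0$.
Suppose that $L_{\uA,\bv}$ witnesses $(\mu,\nu)\in K$. Applying
Lemma~\ref{lem:rigid} to both halves of the path yields
\begin{equation}\label{eq:F}
F_{\uA,\bv}(t)=\sum_j\frac{\nu_j}{t-b_j}-\sum_j\frac{\mu_j}{t-a_j}
=:\frac{Q_{\mu,\nu}(t)}{\chi(t)\psi(t)} .
\end{equation}
The polynomial $Q_{\mu,\nu}$ depends linearly on $(\mu,\nu)$ and is nonnegative on
$(1,\infty)$. Its degree is at most $2m-2$, because
$\sum_j\mu_j=L(1)=\sum_j\nu_j$.

\smallskip\noindent\emph{Step 3: all squares occur.}
For $1\le k\le m$ put
\[
A_k:=\diag(z^1_k,\dots,z^m_k),\qquad
A_{2m+1-k}:=\sum_j\tilde z^j_k\,\bx_j\bx_j^T .
\]
Then $A_m^2=H$ and $A_{m+1}^2=\Id-H'$, so
$A_m^2+A_{m+1}^2=\Id-\by\by^T\preceq\Id$. The other inequalities in
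\eqref{eq:chain} follow from (T2) and (T3). For every $\bv\in\R^m$, the functional
$L_{\uA,\bv}$ witnesses $(\mu,\nu)\in K$ with $\mu_j=v_j^2$ and
$\nu_j=\la\bv,\bx_j\ra^2$. The Sherman--Morrison formula and \eqref{eq:secular}
give
\[
F_{\uA,\bv}(t)=\bv^T\big((t\Id-H')^{-1}-(t\Id-H)^{-1}\big)\bv
=\frac{\chi(t)}{\psi(t)}\big(\by^T(t\Id-H)^{-1}\bv\big)^2 .
\]
Consequently
\[
Q_{\mu,\nu}=q_\bv^2,\qquad
q_\bv(t):=c\sum_jv_j\prod_{i\ne j}(t-a_i).
\]
By Lagrange interpolation, $q_\bv$ runs through all polynomials of degree at most
$m-1$. Theorem~\ref{th:ave} applies to the linear image
$\{Q_{\mu,\nu}:(\mu,\nu)\in K\}$ of $K$, and gives $\sxdeg K\ge m$. This proves
(i).

\smallskip\noindent\emph{Step 4: optimizers.}
Suppose that every $f\in V_3$ has an optimizer of size at most $m-1$. Let
$E\subseteq V_3^*$ be the compact set of functionals of feasible pairs of size at
most $m-1$ with a unit vector. By separation, the convex hull of $E$ is all of
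$\{L\in\cC_3(\Ball):L(1)=1\}$.

In Step 3 choose a unit vector $\bv$ such that $q_\bv$ has $m-1$ distinct roots in
$(1,\infty)$. On $V_3$, write $L_{\uA,\bv}=\sum_s\theta_sL_{\uA^s,\bv^s}$ with
$\theta_s>0$ and feasible pairs of size at most $m-1$. The direct sum of the pairs
$(\uA^s,\sqrt{\theta_s}\,\bv^s)$ witnesses the same point $(\mu,\nu)$. So
\eqref{eq:F} gives
\[
\sum_s\theta_sF_{\uA^s,\bv^s}=\frac{q_\bv^2}{\chi\psi}.
\]
Some $F_{\uA^s,\bv^s}$ is not identically zero. All summands are nonnegative on
$(1,\infty)$, so it has a zero of order at least two at each of the $m-1$ roots.
On the other hand, it is a rational function with a denominator of degree at most
$2(m-1)$, and it is $O(t^{-2})$ at infinity. Its numerator thus has degree at most
$2m-4$. This contradiction proves (ii).
\end{proof}

\begin{corollary}\label{cor:band}
For the cliques $I_k=\{k,k+1\}$ and $n\ge4$,
\[
\lfloor n/2\rfloor\le\bs_3(\Ball)\le3n+3,
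\]
and the worst-case size of a smallest optimizer of $f\in V_3$ lies between
$\lfloor n/2\rfloor$ and $n+1$. More generally, fix $\omega\ge2$ and $D\ge3$, and
let $I_k=\{k,\dots,k+\omega-1\}$. Then $\bs_D(\Ball)$ and the worst-case size of a
smallest optimizer of $f\in V_D$ are both $\Theta(n)$.
\end{corollary}

\begin{proof}
The vertices $1,\omega,2\omega-1,\dots$ form an induced path on
$\lceil n/(\omega-1)\rceil$ vertices. Moreover $|\cW_1|=n+1$ and $|\cW_d|=O(n)$.
Apply Theorem~\ref{th:ball} and Proposition~\ref{prop:dense}.
\end{proof}

The case $\omega=D=3$ is the family sampled in \cite[Table~3]{KMP22}, where the
third sparse relaxation is nearly exact. For large $n$, no relaxation of fixed
order is exact on the whole family, however it is strengthened by blocks of
bounded size.

\section{Exact Sparse Representations on the Noncommutative Polydisc}
\label{sec:disc}

In this section the pattern satisfies RIP, each constraint involves one variable,
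and the objective has degree at most $2d$, with $d\ge1$. Define
\begin{equation}\label{eq:bags}
U_i:=\{u:X_iu\in\cW_d\},\qquad \kappa:=\max_i|U_i|,\qquad
B_k:=\bigcup_{i\in I_k}(U_i\cup X_iU_i).
\end{equation}
Thus $U_i$ consists of the words of length less than $d$ in the cliques containing
$i$. The set $B_k\subseteq\cW_d$ contains all words of length at most $d$ in the
clique $I_k$, and some words from the cliques that meet it. We have
\[
b:=\max_k|B_k|\le2\omega\kappa,\qquad
\kappa\le\sum_{e=0}^{d-1}(\Delta+1)^e ,
\]
so $b$ is bounded in terms of $d$ and $\Delta$ alone.

\begin{theorem}\label{th:disc}
Assume RIP, and let $J\subseteq\{1,\dots,n\}$.
\begin{enumerate}[\rm(i)]
\item One has $\bs_{2d}(\Disc_J)\le b\le2\omega\kappa$, with $p+|J|$ blocks.
\item If $f\in V_{2d}$ has an optimizer on $D_{\Disc_J}$, then it has one of size
$b$. On the polydisc an optimizer always exists.
\item A polynomial $f\in V_{2d}$ is positive semidefinite on $D_{\Disc_J}$ if and
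only if
\begin{equation}\label{eq:cert}
f=\sum_{k=1}^p\sum_lg_{kl}^\star g_{kl}
+\sum_{i\in J}\sum_lh_{il}^\star(1-X_i^2)h_{il}
\end{equation}
for finitely many $g_{kl}\in\spn B_k$ and $h_{il}\in\spn U_i$.
\end{enumerate}
\end{theorem}

The proof combines the use of suffix-closed sets of words, as in
\cite{KP10,HKN14}, with two classical tools. The first is the gluing of Gram
representations along a tree, which underlies chordal matrix completion
\cite{GJSW84,LV14}; compare \cite{BT07} for chordal completion on free groups. The
second is Krein's theorem \cite{Kre47}: if $E\subseteq\R^b$ is a subspace and
$C:E\to\R^b$ is a contraction with $\la C\bx,\by\ra=\la\bx,C\by\ra$ for
$\bx,\by\in E$, then $C$ extends to a symmetric contraction on $\R^b$. (The real
statement follows from the complex one by taking real parts.)

\begin{proof}
The unknowns of the SDP are numbers $\Gamma(u,u')=\Gamma(u',u)$, one for every two
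words in a common set $B_k$. The constraints are
\begin{align}
\big(\Gamma(u,u')\big)_{u,u'\in B_k}&\succeq0&&(1\le k\le p),\label{eq:s1}\\
\Gamma(X_iu,u')&=\Gamma(u,X_iu')&&(1\le i\le n,\ u,u'\in U_i),\label{eq:s2}\\
\big(\Gamma(u,u')-\Gamma(X_iu,X_iu')\big)_{u,u'\in U_i}&\succeq0&&(i\in J).
\label{eq:s3}
\end{align}
Fix a factorization $w=u^\star u'$ with $|u|,|u'|\le d$ for each $w\in\cW_{2d}$,
and let $L_\Gamma\in V_{2d}^*$ be induced by $w\mapsto\Gamma(u,u')$. A pair with
$\uA\in D_{\Disc_J}$ gives the solution
\begin{equation}\label{eq:gram}
\Gamma(u,u')=\la u(\uA)\bv,u'(\uA)\bv\ra ,
\end{equation}
and then $L_\Gamma=L_{\uA,\bv}$.

There is a solution $\Gamma_0$ for which \eqref{eq:s1} and \eqref{eq:s3} are
strict. To see this, let $C_i$ be the partial isometry of $\R^{\cW_d}$ that sends
the basis vector of $u\in U_i$ to that of $X_iu$ and kills the other basis
vectors. Take $A_i=(C_i+C_i^T)/4$, and let $\bv$ be the basis vector of the empty
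word. Then $\|A_i\|\le1/2$. The vectors $u(\uA)\bv$, $u\in\cW_d$, form a
triangular system with nonzero diagonal, so they are linearly independent.

\smallskip\noindent\emph{Gluing.}
For $w\in\cW_d$, the set $\{k:w\in B_k\}$ is connected in the tree $T$. This is
clear for $w=1$. Otherwise let $X_j$ be the first letter of $w$. The set in
question is the union of the subtrees $T_i$ with $w\in U_i\cup X_iU_i$. One of
them is $T_j$. For any other such $i$ the word $X_iw$ is local, so $T_i$ meets
$T_j$.

Given a solution $\Gamma$, we can therefore find vectors $\be_u\in\R^b$,
$u\in\cW_d$, with $\la\be_u,\be_{u'}\ra=\Gamma(u,u')$ whenever the right side is
defined. Indeed, traverse $T$ from a root. By \eqref{eq:s1}, the next set $B_k$
has a Gram representation in $\R^b$. Those of its words that already have a vector
all belong to the parent of $B_k$, so their old and new vectors have the same Gram
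matrix. After an orthogonal transformation of the new vectors the two families
agree.

\smallskip\noindent\emph{Construction of matrices.}
Call $\Gamma$ \emph{regular} if, for each $i$, the assignment
$\be_u\mapsto\be_{X_iu}$, $u\in U_i$, extends to a linear map on
$\spn\{\be_u:u\in U_i\}$. This depends only on the restrictions of $\Gamma$ to the
sets $U_i\cup X_iU_i$. It holds in three cases:
\begin{enumerate}[(a)]
\item $\Gamma$ has the form \eqref{eq:gram};
\item $J=\{1,\dots,n\}$, by \eqref{eq:s3};
\item \eqref{eq:s1} is strict, since then the $\be_u$, $u\in U_i$, are
independent.
\end{enumerate}
For regular $\Gamma$, these linear maps are symmetric by \eqref{eq:s2}, and for
$i\in J$ they are contractions by \eqref{eq:s3}. Extend them to symmetric
$b\times b$ matrices $A_i$, using Krein's theorem for $i\in J$. Then
$\uA\in D_{\Disc_J}$. With $\bv:=\be_1$, induction on $|u|$ gives
$u(\uA)\bv=\be_u$ for all $u\in\cW_d$. Thus $L_\Gamma=L_{\uA,\bv}$ on $V_{2d}$.

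\smallskip\noindent\emph{Conclusion.}
By (c), applied to $\Gamma+\delta\Gamma_0$ with $\delta\to0^+$, every $L_\Gamma$
lies in the closure of $\cC_{2d}(\Disc_J)$. So minimizing $L_\Gamma(f)$ subject to
\eqref{eq:s1}--\eqref{eq:s3} and $\Gamma(1,1)=1$ is an exact SDP, which proves
(i). By (a), every feasible pair can be replaced by one of size $b$ with the same
functional on $V_{2d}$. Together with compactness of the polydisc in size $b$,
this proves (ii).

For (iii), let $f\in\cP_{2d}(\Disc_J)$. Then $L_\Gamma(f)\ge0$ for all solutions
$\Gamma$. As $\Gamma_0$ is strictly feasible, conic duality provides positive
semidefinite matrices $G_k$ and $H_i$ with the following property. For every
$\Gamma$ satisfying \eqref{eq:s2}, the value $L_\Gamma(f)$ is the sum of the trace
inner products of the $G_k$ with the matrices in \eqref{eq:s1} and of the $H_i$
with those in \eqref{eq:s3}. Decomposing $G_k$ and $H_i$ into rank one terms
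produces a polynomial $\tilde f$ of the form \eqref{eq:cert}. Inserting
\eqref{eq:gram} for an arbitrary pair gives $L_{\uA,\bv}(f-\tilde f)=0$. Hence the
symmetric polynomial $f-\tilde f$ vanishes on all tuples of symmetric matrices,
and is zero. The converse is clear.
\end{proof}

\begin{example}\label{ex:eleven}
For $I_k=\{k,k+1\}$ and $d=2$, the set $B_k$ consists of $1$, the letters
$X_{k-1},\dots,X_{k+2}$, and the words $X_iX_j$ with $i\in\{k,k+1\}$ and
$|i-j|\le1$, whenever these exist. So $b\le11$ for every $n$. In particular, every
sparse quartic has an optimizer of size $11$ on the polydisc. No flatness or
irreducibility condition is needed, in contrast with the extraction procedure of
\cite[\S4]{KMP22}, whose output size is the product of the ranks of the $p$ local
Hankel matrices.
\end{example}

\section{Lower Bounds in Terms of the Valence}\label{sec:valence}

The blocks of Theorem~\ref{th:disc} are large when one variable lies in many
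cliques, even if all cliques are small. We now prove that this is unavoidable.
The number $\kappa$ is defined by \eqref{eq:bags} for any pattern.

\begin{theorem}\label{th:valence}
Let $d\ge2$, and let $D_S$ contain a neighborhood of $0$. For every pattern,
\[
\bs_{2d}(S)\ge\max\{\Delta+d+1,\ \kappa/100\}.
\]
\end{theorem}

Throughout this section, $d$ and $S$ are as in Theorem~\ref{th:valence}.

\subsection{Hidden Hankel matrices}
Let $\Sigma$ be the cone of sums of hermitian squares of elements of
$\spn\cW_d$, and let $\tilde V\supseteq V_{2d}$ be its linear span. Call
$L\in\tilde V^*$ \emph{positive} if $L\ge0$ on $\Sigma$. Then
$\la g,h\ra_L:=L(g^\star h)$ is a positive semidefinite symmetric bilinear form on
$\spn\cW_d$. By the Cauchy--Schwarz inequality, its null vectors are orthogonal to
everything.

\begin{lemma}\label{lem:hankel}
Let $g_1,\dots,g_s$ be local polynomials of degree at most $d$, and let
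$h_0,\dots,h_N\in\spn\cW_d$. Assume the following.
\begin{enumerate}[\rm(i)]
\item There are $f_{ab}\in\spn\cW_{2d}$ such that $\la h_a,h_b\ra_L=L(f_{ab})$ for
every positive $L$ for which all $g_j$ are null.
\item For $t\in(0,1)$ there are uniformly bounded tuples $\uA(t)$ and unit vectors
$\bv(t)$ with
\[
g_j(\uA(t))\bv(t)=0,\qquad h_a(\uA(t))\bv(t)=\frac{p_a(t)}{\chi(t)}\,\bv(t),
\]
where $\chi(t)\neq0$ and $p_0,\dots,p_N$ is a basis of the polynomials of degree
at most $N$.
\end{enumerate}
Then $\bs_{2d}(S)\ge N+1$.
\end{lemma}

\begin{proof}
Rescaling the variables is an automorphism of $V_{2d}$, so dilating $D_S$ does not
change $\bs_{2d}(S)$. We may thus assume $\uA(t)\in D_S$. Replacing the $h_a$ by
linear combinations, we may also assume $p_a(t)=t^a$.

Every $L\in\cP_{2d}(S)^*$ is nonnegative on $V_{2d}\cap\Sigma$. The subspace
$V_{2d}$ contains $\sum_{u\in\cW_d}u^\star u$, which is an interior point of
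$\Sigma$ in $\tilde V$ because it has the identity as a Gram matrix. By the
extension theorem of M.~Riesz, $L$ extends to a positive functional on
$\tilde V$.

Let $C$ be the cone of sequences $(y_0,\dots,y_{2N})$ for which some
$L\in\cP_{2d}(S)^*$ satisfies $L(g_j^\star g_j)=0$ and $L(f_{ab})=y_{a+b}$ for all
$j,a,b$. Then $\sxdeg C\le\bs_{2d}(S)$ by \eqref{eq:bs}. By (i), the Hankel matrix
$(y_{a+b})$ of each element of $C$ is positive semidefinite. By (ii), $C$ contains
$(1,t,\dots,t^{2N})$ for $t\in(0,1)$. Hence $C^*$, viewed as a cone of polynomials
of degree at most $2N$, contains all squares, and its elements are nonnegative on
$(0,1)$. Theorems~\ref{th:ave} and~\ref{th:sch} give
$N+1\le\sxdeg C^*\le\sxdeg C$.
\end{proof}

Fix a letter $Y=X_i$. Call $q_1,\dots,q_m$ a \emph{free family at $Y$} if
\begin{itemize}
\item each $q_j$ has degree at most $d-1$, and its letters lie in one clique
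containing $i$;
\item for all $t\in[0,1]$ and $\xi\in[0,1]^m$ there is a pair with $\|\bv\|=1$,
$A_i\bv=t\bv$ and $q_j(\uA)\bv=\xi_j\bv$ for all $j$, where $\uA$ is bounded
independently of $t$ and $\xi$.
\end{itemize}
Scalar tuples show that the neighbors of $Y$ in $G$ form a free family.

\begin{lemma}\label{lem:resolvent}
If there is a free family with $m$ members, then $\bs_{2d}(S)\ge m+d+1$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:hankel} with $g_j:=(Y+j)q_j-1$, taking
$1,Y,\dots,Y^d,q_1,\dots,q_m$ as the $h_a$. All products $h_a^\star h_b$ are
local, except possibly $q_j^\star q_l$ with $j\ne l$. For these we use the
resolvent identity
\[
g_j^\star q_l-q_j^\star g_l=(j-l)\,q_j^\star q_l-q_l+q_j^\star .
\]
When the $g_j$ are null it gives $\la q_j,q_l\ra_L=L(q_l-q_j^\star)/(j-l)$, so (i)
holds. For (ii), take $\xi_j=1/(t+j)$ and $\chi(t)=\prod_j(t+j)$. By partial
fractions, the polynomials $t^e\chi(t)$, $0\le e\le d$, and $\chi(t)/(t+j)$ form a
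basis of the polynomials of degree at most $m+d$.
\end{proof}

\subsection{Large free families}
Define $P_1:=1$ and, for a letter $Z$ and a word $u$,
\begin{equation}\label{eq:cheb}
P_{Zu}:=\begin{cases}ZP_u-P_{u'}&\text{if }u=Zu',\\ ZP_u&\text{otherwise.}
\end{cases}
\end{equation}
These are the free Chebyshev polynomials familiar from the full Fock space. Note
that $P_u$ has degree $|u|$ and involves only letters of $u$.

\begin{lemma}\label{lem:free}
Let $\ell:=d-1\ge2$, and let $\cA\subseteq U_i$ be a set of words of length
$\ell$. Suppose that one of the following holds:
\begin{enumerate}[\rm(a)]
\item the set of first letters and the set of last letters of the words in $\cA$
are disjoint, and neither contains $Y$;
\item each word in $\cA$ has the form $X_j^2\,x\,X_jYX_j$, with $j\neq i$ and $x$
a word.
\end{enumerate}
Then $(P_w)_{w\in\cA}$ is a free family at $Y$.
\end{lemma}

\begin{proof}
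Let $\cT$ consist of $1$ and the proper suffixes of the words in $\cA$, and let
$(\be_u)_{u\in\cT}$ be the standard basis of $\R^{\cT}$. For each letter $Z$ put
\[
A_Z:=\sum_{Zu\in\cT}(\be_{Zu}\be_u^T+\be_u\be_{Zu}^T)
+\sum_{Zu\in\cA}\xi_{Zu}(\be_1\be_u^T+\be_u\be_1^T),
\]
and add $t\,\be_1\be_1^T$ if $Z=Y$. Let $\bv:=\be_1$. No word of $\cA$ begins or
ends with $Y$, so $A_Y\bv=t\bv$. For $w\in\cA$ write $\be_w:=\xi_w\bv$. We must
show that $P_w(\uA)\bv=\be_w$.

If $u\ne1$ and $Zu\in\cT\cup\cA$, then by construction
\[
\be_{Zu}=\begin{cases}A_Z\be_u-\be_{u'}&\text{if }u=Zu',\\
A_Z\be_u&\text{otherwise.}\end{cases}
\]
This is the recursion \eqref{eq:cheb}, so it remains to check initial values.

In case (a), a last letter $Z$ is neither $Y$ nor a first letter. Hence
$P_Z(\uA)\bv=A_Z\be_1=\be_Z$, and induction applies.

In case (b), let $Z=X_j$ be the last letter of a word in $\cA$. Then
$A_Z\be_1=\be_Z+\sum_{Zu\in\cA}\xi_{Zu}\be_u$. Each $u$ in this sum has length
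$\ell-1$ and begins with $Z$, and $Yu\notin\cA$. So $A_Y\be_u=0$, and therefore
$P_{YZ}(\uA)\bv=A_Y\be_Z=\be_{YZ}$. Next,
$P_{ZYZ}(\uA)\bv=A_Z\be_{YZ}=\be_{ZYZ}$. For longer suffixes the recursion refers
only to suffixes of length at least two, and induction applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:valence}]
The neighbors of a vertex of maximal valence give the bound $\Delta+d+1$ by
Lemma~\ref{lem:resolvent}. For $d=2$ we have $\kappa=\Delta+2$ and are done. So
let $\ell=d-1\ge2$. Choose $Y=X_i$ with $|U_i|=\kappa$, let $\Delta_i$ be the
valence of $i$, and let $m$ be the largest size of a free family at $Y$. We show
that $\kappa\le d+91m$, which suffices by Lemma~\ref{lem:resolvent}.

Call a clique \emph{large} if it contains $i$ and at least two more indices. Let
$U'\subseteq U_i$ be the set of words whose letters lie in a large clique.

A word in $U_i\setminus U'$ involves only $Y$ and at most one neighbor of $Y$.
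Hence $|U_i\setminus U'|\le d+\Delta_i2^{\ell+1}$. We also have
$m\ge\Delta_i2^{\ell-5}$. For $\ell\le5$ this follows from $m\ge\Delta_i$. For
$\ell>5$, use Lemma~\ref{lem:free}(b) with all neighbors $X_j$ and all words $x$ of
length $\ell-5$ in $X_j$ and $Y$. Thus $|U_i\setminus U'|\le d+64m$.

Let $N_e$ be the number of words of length $e$ in $U'$. Then $N_{e+1}\ge3N_e$ for
$e<\ell$, so $|U'|\le\frac32N_\ell$. Call a word of length $\ell$ in $U'$
\emph{good} if its first letter, its last letter and $Y$ are pairwise distinct.
Fix a word $x\in U'$ of length $\ell-2$, and consider the words $ZxZ'\in U'$. Let
$\nu\ge2$ be the number of letters other than $Y$ that lie in a large clique
together with all letters of $x$. At most $1+3\nu\le\frac72\nu$ of these words are
not good. At least $\nu$ are good, since each of the $\nu$ choices of $Z$ has a
partner $Z'\notin\{Z,Y\}$ in its large clique. So there are at least
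$\frac29N_\ell$ good words.

Color each letter other than $Y$ red or blue, independently and uniformly at
random. A good word begins with a red letter and ends with a blue one with
probability $\frac14$. For some coloring, Lemma~\ref{lem:free}(a) therefore gives
$m\ge\frac1{18}N_\ell$. Hence $|U'|\le27m$, as required.
\end{proof}

\subsection{Consequences and sharpness}

\begin{corollary}\label{cor:dichotomy}
Let $d\ge2$.
\begin{enumerate}[\rm(i)]
\item Under RIP, $\kappa/100\le\bs_{2d}(\Disc_J)\le2\omega\kappa$ for all $J$. In
particular, for fixed $d$, a family of RIP patterns has exact SDPs with bounded
blocks on the polydisc, or without constraints, if and only if its valences are
bounded.
\item If $G$ is connected, then $b:=\bs_{2d}(\Ball)$ satisfies $b^{2b}\ge n$. So no
family of connected patterns with $n\to\infty$ has exact SDPs for degree $2d$ with
bounded blocks on the polyball.
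\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorems~\ref{th:disc} and~\ref{th:valence}. For (ii),
Theorem~\ref{th:valence} gives $\Delta+3\le b$. Shortest paths are induced, so by
Theorem~\ref{th:ball} the diameter of $G$ is at most $2b$. Thus
$n\le(\Delta+1)^{2b}\le b^{2b}$.
\end{proof}

\begin{corollary}\label{cor:star}
For the star with cliques $\{Y,X_j\}$, $1\le j\le\Delta$, and $\Delta\ge3$, one has
\[
\Delta+3\le\bs_4(\emptyset)\le\Delta+4 .
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{th:valence}. For the upper bound, replace the sets
$B_k$ in the proof of Theorem~\ref{th:disc} by the sets
\[
B_j':=\{1,Y,Y^2,X_1,\dots,X_\Delta,YX_j\}
\]
and the sets $B_j''$ of the seven words of length at most two in $Y$ and $X_j$.
Arrange the $B_j'$ in a path and attach $B_j''$ to $B_j'$. The sets containing a
given word form a subtree. Every entry of $\Gamma$ that occurs in \eqref{eq:s2} or
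in $L_\Gamma$ is defined, and each $U_i$ lies in one of the sets. So the gluing
step and case (c) apply unchanged, and the SDP is exact.
\end{proof}

\begin{remark}
The valence also bounds the size of optimizers from below. Let
$X_1,\dots,X_\Delta$ be the neighbors of $Y$, choose distinct
$y_1,\dots,y_\Delta\in[-1,1]$, and put
\[
f=\sum_j\big(X_j(Y-y_j)^2X_j+(1-X_j^2)^2\big)\in V_4 .
\]
Its minimum on $D_{\Disc_J}$ is $0$. This value is attained at the first basis
vector of $\R^\Delta$ when $Y$ acts as $\diag(y_1,\dots,y_\Delta)$ and $X_j$ swaps
the coordinates $1$ and $j$. At any optimizer, $A_j\bv$ is a unit eigenvector of
the matrix of $Y$ for the eigenvalue $y_j$. So every optimizer has size at least
$\Delta$.
\end{remark}

For quartics $\kappa=\Delta+2$, and the upper bound of Theorem~\ref{th:disc} is
$O(\omega\Delta)$. Our last example shows that the product of the two parameters
is needed in the worst case.

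\begin{proposition}\label{prop:product}
For all integers $M\ge s\ge2$ there is an RIP pattern with $\omega\le4s$ and
$\Delta\le8M$ such that $\bs_4(S)>sM$ whenever $D_S$ contains a neighborhood of
$0$.
\end{proposition}

\begin{proof}
Let $N:=sM$ and $J_a:=\{(a-1)M,\dots,aM-1\}$ for $1\le a\le s$. List the
two-element subsets of $\{1,\dots,s\}$ as $\pi_1,\dots,\pi_R$. The variables are
$X_{r,j}$ and $Z_r$, for $1\le r\le R$ and $0\le j\le N$, together with $Y_{r,a}$,
for $0\le r\le R$ and $1\le a\le s$. Let $\cH_{r,a}$ consist of $Y_{r-1,a}$ and
$Y_{r,a}$, and also of $Z_r$ if $a\in\pi_r$. The cliques are
\begin{align*}
C_r&:=\{Z_r,X_{r,0}\}\cup\{Y_{r-1,a},\,Y_{r,a},\,X_{r,aM}:1\le a\le s\},\\
C_{r,j}&:=\cH_{r,a}\cup\{X_{r,j},X_{r,j+1},X_{r,aM}\}\qquad(j\in J_a).
\end{align*}
Order them as $C_1,C_{1,0},\dots,C_{1,N-1},C_2,C_{2,0},\dots$. The variables of
$C_r$ that occurred earlier lie in $C_{r-1}$. Those of $C_{r,j}$ lie in $C_r$ if
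$M$ divides $j$, and in $C_{r,j-1}$ otherwise. So RIP holds. We have
$\omega=3s+2\le4s$. Each variable has at most $5s+3$ neighbors in the cliques
$C_r$ and at most $2(M-1)$ other neighbors, so $\Delta\le8M$.

We apply Lemma~\ref{lem:hankel} with $d=2$ and $h_j:=X_{1,j}$. As the polynomials
$g$ we take all
\[
X_{r,0}-1\qquad\text{and}\qquad WX_{r,j}-X_{r,j+1}\quad(j\in J_a,\ W\in\cH_{r,a}).
\]
Condition (ii) holds at the scalar point $X_{r,j}=t^j$, $Y_{r,a}=Z_r=t$.

To verify (i), let $L$ be positive with all these polynomials null. Fix $r<R$ and
put $\delta_j:=X_{r,j}-X_{r+1,j}$. Then $\delta_0$ is null. Suppose that
$\delta_j$ is null, with $j\in J_a$, and let $W=Y_{r,a}$. Since
$W\in\cH_{r,a}\cap\cH_{r+1,a}$, the element $W\delta_j-\delta_{j+1}$ is null, and
$W\delta_{j+1}\in\spn\cW_2$. Thus
\[
\la\delta_{j+1},\delta_{j+1}\ra_L=\la W\delta_j,\delta_{j+1}\ra_L
=\la\delta_j,W\delta_{j+1}\ra_L=0 .
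\]
By induction, $X_{r,j}-h_j$ is null for all $r$ and $j$. Given $j\in J_a$ and
$l\in J_b$, choose $r$ with $a,b\in\pi_r$. Then
\[
\la h_{j+1},h_l\ra_L=\la Z_rX_{r,j},X_{r,l}\ra_L
=\la X_{r,j},Z_rX_{r,l}\ra_L=\la h_j,h_{l+1}\ra_L .
\]
So the Gram matrix of $h_0,\dots,h_N$ is Hankel. Each of its entries equals
$L(X_{1,j}^2)$ or $L(X_{1,j}X_{1,j+1})$ for an index $j$ determined by its
position, and these words are local. This proves (i), and
Lemma~\ref{lem:hankel} gives $\bs_4(S)\ge N+1$.
\end{proof}

\section{Conclusion and Perspectives}\label{sec:concl}

Small cliques and RIP do not by themselves allow exact eigenvalue optimization
with small blocks. On the polyball the obstruction is the length of the sparsity
graph: for cubics on a chain, the dense program is already optimal up to a
constant factor. On the polydisc and without constraints, the only obstruction
under RIP is the valence. When it is bounded, one recovers exact certificates and
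optimizers of size independent of $n$.

Several questions remain. We have not determined the constant in
Corollary~\ref{cor:band}, nor decided between the two values in
Corollary~\ref{cor:star}. It would be useful to have a width parameter that gives
$\bs_{2d}(\Disc_J)$ up to an absolute constant for each individual pattern.
Finally, our lower bounds concern exact programs whose constraints do not depend
on the objective. They do not say how many small blocks are needed to reach a
prescribed accuracy, and they do not cover trace optimization.

\end{document}
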